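\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bx}{\pmb{x}}
\newcommand{\bmu}{\pmb{\mu}}
\newcommand{\bnu}{\pmb{\nu}}
\newcommand{\bSig}{\pmb{\Sigma}}
\newcommand{\bS}{\pmb{S}}
\newcommand{\bI}{\pmb{I}}
\newcommand{\bt}{\pmb{t}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\bar{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Exact Large-Scale Clustering in Linear Time\\ with Polylogarithmic Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies whether a large data set can be clustered exactly without being collected in one place. We treat the classification gain with arbitrary covariance matrices and the $k$-means objective, for a fixed number $J$ of clusters and a fixed dimension $D$. Our algorithm finds a globally optimal partition of $N$ random samples with probability at least $1-1/N$. For independent samples from any unknown density with bounded support, stored at $K$ hosts, it communicates $(K\log N)^{O(1)}$ numbers in expectation. For a Gaussian mixture restricted to a box, each host sends $(\log N)^{O(1)}$ numbers, and a single computer needs expected time $O(N)$. For $k$-means, the same bounds hold for arbitrary points perturbed by Gaussian noise of fixed variance. The classical exact algorithm takes time $N^{O(JD)}$. We assume no separation and no uniqueness or nondegeneracy of the optimum. The main step is to prove that, at every scale, only polylogarithmically many parameter regions contain a nearly optimal solution. For worst-case data, exact $k$-means requires $\Omega(N)$ bits of communication.
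\end{abstract}

\section{Introduction}

Scientific and commercial databases often exceed the memory of one computer and are spread over many hosts. Clustering them is a basic task. One formulation comes from data compression: partition the samples so that a separate Gaussian code for each cluster gives the shortest description. Ma \cite{ma} proposed to maximize this \emph{classification gain} with a group of hosts and one center, aiming at an exact global optimum with little communication. The criterion is a regularized classification likelihood \cite{cg}, and $k$-means is its counterpart for equal weights and a fixed spherical covariance. The analysis in \cite{ma} concerns the duality gap of an inner subproblem. The outer steps are local searches, so global optimality is not guaranteed.

The available methods have different limitations. First, the optimum of $k$-means can be found in time $N^{O(JD)}$ by enumerating Voronoi partitions \cite{iki}, and the same idea applies to quadratic boundaries. This needs all the data in one place, and the exponent grows with $J$ and $D$. Other exact guarantees assume well separated clusters \cite{abc} or a stable optimum \cite{fks}.

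Second, approximation schemes \cite{kss} and coresets \cite{bel,lfkf,fkw} scale well, but their costs grow at least polynomially in the inverse of the error. Distinct partitions can differ in value by order $N^{-2}$, and at that accuracy a coreset saves nothing. Aggregating local fits \cite{zc} gives statistical accuracy rather than the optimal partition.

Third, local methods may stop at a bad solution \cite{jin}. Lloyd's method has polynomial smoothed complexity \cite{amr}, but this bounds the time to reach a local optimum. Global guarantees for EM and its variants, such as those for separated \cite{zxfd} or univariate \cite{em26} mixtures, concern the mixture likelihood and not the best partition of a given sample.

In this paper, we show that exactness and scalability are compatible for random data. For samples from any unknown density on a bounded set, the optimal partition can be found with $(K\log N)^{O(1)}$ communication (Theorem \ref{thm:comm}). For a Gaussian mixture restricted to a box, with any number of components, it can be found in linear time, or in $O(\log N)$ passes with polylogarithmic memory (Theorem \ref{thm:time}). For $k$-means no statistical model is needed. If arbitrary points of the unit cube are perturbed by Gaussian noise of standard deviation $\sigma$, as in smoothed analysis \cite{st,amr}, the expected time is
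\[
O(N)+N^{1-1/(2D)}\left(\sigma^{-1}\log N\right)^{O(1)} .
\]
To our knowledge, no exact algorithm for this model was known in which the exponent of $N$ is independent of $J$ and $D$.

When the expected objective has a unique nondegenerate minimum, classical asymptotics locate the sample optimum \cite{pollard}. We assume nothing of this kind. The expected objective may be constant along a manifold, as it is for rotationally symmetric data, and then the sampling noise alone decides the optimum. We estimate the objective on a parameter cube of size $r$ with error about $r^{3/2}N^{-1/2}$, and we prove that only polylogarithmically many cubes are optimal up to this error. The reason is that moving a few samples away from the cluster boundaries turns a nearly optimal cube into a strict local winner. This hardly changes the law of the data, and no data set has many local winners.

Several ingredients have precedents. Branch and bound over cluster centers appears in \cite{hsc}, and replacing settled samples by sufficient statistics appears in \cite{bfr}. Correcting a local objective by a global linear term is the idea of \cite{ssz,jly}. The counting argument is in the spirit of the isolation lemmas of \cite{bv} and of the optimization of a Brownian path \cite{gvm}. A margin condition is assumed in \cite{levrard}; the one used here is derived from near-optimality.

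Section \ref{sec:alg} describes the algorithm. Section \ref{sec:few} proves exactness and the communication bound, and Section \ref{sec:time} proves the time bound. Section \ref{sec:worst} treats worst-case data, and Section \ref{sec:concl} concludes.

\emph{Notation:} The integers $J\ge2$ and $D$ are fixed and $N$ is large. The Euclidean norm is $|\cdot|$, logarithms are natural, $H$ is the entropy, and $\mathrm{KL}$ is the relative entropy. A parameter $L\ge\log^2N$ is specified below. We write $A\lesssim B$ if $A\le L^CB$ with $C$ depending only on $J$ and $D$. An event is \emph{negligible} if its probability is at most $N^{O(1)}e^{-L}$. Time is measured on a real RAM with floor and logarithm.

\section{Clustering Algorithm}\label{sec:alg}

Samples $\bx_1,\ldots,\bx_N\in\mathbb{R}^D$ are stored at $K$ hosts. A labeling $a$ assigns each sample to one of at most $J$ clusters. Let $p_i$, $\bmu_i$, $\bSig_i$ be the fraction, mean and covariance matrix of cluster $i$. We minimize one of
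\begin{align}
\Phi(a)&=2H(p_1,\ldots,p_J)+\sum_i p_i\log\det(\bSig_i+\tau\bI),\tag{G}\\
\Phi(a)&=\sum_i p_i\operatorname{tr}\bSig_i .\tag{S}
\end{align}
Here $\tau>0$ is fixed and empty clusters contribute zero. Objective (G) is the regularized objective of \cite{ma}, and (S) is $k$-means. Let $\Phi^*=\min_a\Phi(a)$. We consider three settings.

\begin{itemize}
\item \emph{Setting 1 (any density).} The samples are i.i.d.\ from a fixed unknown density on $\X=[0,1]^D$. Their placement at the hosts is independent of their values. The objective is (G) or (S), and $L=K\log^2N$.
\item \emph{Setting 2 (mixtures).} The samples are i.i.d.\ from a fixed unknown finite mixture of nonsingular Gaussians, conditioned on $\X=[0,1]^D$. The placement is arbitrary. The objective is (G) or (S), and $L=\log^2N$.
\item \emph{Setting 3 (smoothed data).} The samples are independent with laws $\mathcal N(\pmb y_n,\sigma^2\bI)$, where the $\pmb y_n\in[0,1]^D$ are arbitrary and unknown and $\sigma\in(0,1]$ is known. The placement is arbitrary. The objective is (S), and $L=\sigma^{-1}\log^2N$.
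\end{itemize}

In Settings 1 and 2, constants that depend on $\tau$ or on the density are below $L$ for large $N$. In Setting 3 we put $\X=[-L,L]^D$. The algorithm halts in the negligible event that a sample is outside $\X$, and we condition on the complement. The samples remain independent. We write $P_Nf=N^{-1}\sum_nf(\bx_n)$ and $\Pb f=\E P_Nf$.

The algorithm uses exponents $C_1,C_2,C_3$, which depend only on $J,D$ and are chosen in this order in Section \ref{sec:few}. Put $\Lambda=L^{C_1}$. We derive the algorithm in four steps.

In the first step, we pass from labelings to parameters. For (S), a parameter is $\theta=(\bnu_1,\ldots,\bnu_J)\in\X^J$, and the cost of cluster $i$ is $q_i^\theta(\bx)=|\bx-\bnu_i|^2$. For (G), a parameter is $\theta=(w_i,\bnu_i,\bS_i)_{i\le j}$, where $j\le J$, the weights $w_i>0$ sum to one, $\bnu_i\in\X$, and $\tau\bI\preceq\bS_i\preceq(D+\tau)\bI$. The cost is
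\[
q_i^\theta(\bx)=-2\log w_i+\log\det\bS_i+(\bx-\bnu_i)^t\bS_i^{-1}(\bx-\bnu_i)+\tau\operatorname{tr}\bS_i^{-1}-D .
\]
Let $F(a,\theta)=N^{-1}\sum_nq^\theta_{a(n)}(\bx_n)$. Direct calculation gives
\begin{equation}\label{eq:id}
F(a,\theta)-\Phi(a)=
\begin{cases}
\sum_ip_i|\bmu_i-\bnu_i|^2&\text{for (S)},\\[2pt]
2\,\mathrm{KL}(p\|w)+2\sum_ip_i\,\mathrm{KL}\big(\mathcal N(\bmu_i,\bSig_i+\tau\bI)\,\|\,\mathcal N(\bnu_i,\bS_i)\big)&\text{for (G)}.
\end{cases}
\end{equation}
Put $\ell_\theta=\min_iq_i^\theta$, and let $a_\theta(\bx)$ be the smallest minimizing index. The \emph{margin} $m_\theta(\bx)$ is the second smallest cost minus the smallest, and is $\infty$ if $j=1$. Define $F(\theta)=P_N\ell_\theta=F(a_\theta,\theta)$. By \eqref{eq:id}, the minimum of $F$ is $\Phi^*$, and $a_\theta$ is an optimal labeling whenever $\theta$ minimizes $F$. We call $\theta$ \emph{$\delta$-optimal} if $F(\theta)\le\Phi^*+\delta$.

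We search a compact set $\Theta$ of parameters. For (S), we require $|\bnu_i-\bnu_l|\ge1/\Lambda$ for $i\ne l$. For (G), let $B=B(D,\tau)$ bound $|q_i^\theta+2\log w_i|$ on $\X$, and require $w_i\ge\alpha:=e^{-B}/J$. Parameters with different $j$ lie in different spaces, and distances are only taken within one space. Let $\|\cdot\|$ be the maximum norm multiplied by a fixed power of $L$, independent of $C_1$, such that $|q_i^\theta-q_i^{\theta'}|\le\|\theta-\theta'\|/2$ on $\X$. For $r=1,1/2,1/4,\ldots$ we use nested grids of closed cubes of diameter $r$ in this norm. Only cubes $Q$ that meet $\Theta$ are considered. Each has a representative $b\in Q\cap\Theta$, chosen independently of the data.

In the second step, we separate the part of $F$ that is easy to communicate. Define the \emph{regret}
\[
\psi_{b,\theta}(\bx)=q^\theta_{a_b(\bx)}(\bx)-\ell_\theta(\bx).
\]
Then
\begin{equation}\label{eq:split}
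F(\theta)=F(a_b,\theta)-P_N\psi_{b,\theta}.
\end{equation}
The first term is determined, for all $\theta$, by the moments of order at most two of the clusters of $a_b$. The second term involves only samples near the boundaries. Indeed, if $\|\theta-b\|\le R$, then the two margins differ by at most $R$, the two labels agree wherever either margin exceeds $R$, and
\begin{equation}\label{eq:psi}
0\le\psi_{b,\theta}\le R\,\one\{m_b\le R\}.
\end{equation}

In the third step, we replace $P_N$ in the second term by a substitute $\widehat P$ known to the center. In Setting 1, the host with the most samples is the center, and $\widehat P$ is its empirical distribution. In Settings 2 and 3, $\widehat P$ has the signed density
\[
\widehat f=\sum_k(P_Ng_k)\,g_k ,
\]
where the $g_k$ are the orthonormal tensor Legendre polynomials on $\X$, up to a degree $\lesssim1$ fixed in Lemma \ref{lem:est}. Their number and their suprema are $\lesssim1$. The coefficients are gathered in one round.

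In the fourth step, we refine the cubes. Put
\[
E(r)=L^{C_2}r^{3/2}N^{-1/2}.
\]
Start with all cubes of diameter $r=1$, and repeat the following.
\begin{enumerate}
\item For each current cube $Q$, gather the cluster moments of $a_b$ and the number of samples with $m_b\le r$. Discard $Q$ if this number exceeds $2\Lambda rN$.
\item For each remaining cube, compute a number $v(Q)$ within $N^{-2}$ of
\[
\min_{\theta\in Q\cap\Theta}\big\{F(a_b,\theta)-\widehat P\psi_{b,\theta}\big\}.
\]
\item Keep the cubes with $v(Q)\le\min_{Q'}v(Q')+2E(r)$.
\item If $r<2L^{C_3}/N$, stop. Otherwise subdivide the kept cubes and halve $r$.
\end{enumerate}

For each final cube, the center collects the samples with $m_b\le r$. There are at most $4\Lambda L^{C_3}$ of them. It enumerates all their labelings that are induced by the minimum of $j$ quadratic polynomials, with ties broken by index. These correspond to faces of a hyperplane arrangement in fixed dimension, so the enumeration takes time $\lesssim1$. The other samples keep the labels $a_b$. The center evaluates $\Phi$ for every candidate from the moments, and announces the best cube and the labels of its collected samples.

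If $L^{C_3}>N$, the center instead collects all samples and performs the enumeration directly, for every $j\le J$. All our claims are immediate in that case. From now on we assume $L^{C_3}\le N$ and $C_3\ge2$.

Every transmitted number is a count, an index, a coordinate of a sample, or a sum of a fixed polynomial over some local samples.

\section{Few Nearly Optimal Cubes}\label{sec:few}

In this section, we show that an optimal parameter is never discarded and that few cubes are kept. We use the following form of Bernstein's inequality \cite{blm}.

\begin{lemma}\label{lem:bern}
Let $Y_1,\ldots,Y_N$ be independent, with $|Y_n|\le M$ and $N^{-1}\sum_n\E Y_n^2\le V$. With probability at least $1-2e^{-L}$,
\[
\Big|N^{-1}\sum_n(Y_n-\E Y_n)\Big|\le2\sqrt{VL/N}+2ML/N .
\]
\end{lemma}

In particular, if $0\le f\le M$, then outside a negligible event
\begin{equation}\label{eq:rel}
P_Nf\le2\Pb f+8ML/N,\qquad \Pb f\le2P_Nf+8ML/N .
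\end{equation}
There are $N^{O(1)}$ cubes with $r\ge1/N$, and $\ell_\theta$ and $\psi_{b,\theta}$ are $1$-Lipschitz in $\theta$. By a union bound over an $N^{-3}$-net, we may apply these bounds to all cubes and all parameters at once. The additional error $O(N^{-3})$ is absorbed in every estimate below.

\begin{lemma}\label{lem:reg}
For $C_1$ large enough there is $\alpha_0\ge1/\Lambda$, independent of $N$ and $K$ in Settings 1 and 2, such that the following holds outside a negligible event. We have $\min_\Theta F=\Phi^*$. If $0\le\delta\le1/\Lambda$ and $\theta\in\Theta$ is $\delta$-optimal, then
\begin{enumerate}
\item[(a)] $P_N(a_\theta=i)\ge\alpha_0$ for every cluster $i$ of $\theta$;
\item[(b)] $F(a_\theta,\theta')\ge\Phi^*+\|\theta'-\theta\|^2/\Lambda-\delta$ for every $\theta'\in\Theta$ with the same number of clusters;
\item[(c)] $P_N(m_\theta\le u)\le\Lambda u$ for every $u>0$ with $u^2\ge\delta$.
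\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The hidden exponents in this proof do not depend on $C_1$, which is chosen last. Since $\Phi(a_\theta)\ge\Phi^*$, the right side of \eqref{eq:id} at $(a_\theta,\theta)$ is at most $\delta$.

Consider (G). Take an optimal labeling, omit its empty clusters, and use the parameter $(p_i,\bmu_i,\bSig_i+\tau\bI)_i$. Every sample is then in a cheapest cluster, since otherwise $F$ would be below $\Phi^*$. Comparison with the largest cluster gives $-2\log p_i-B\le2\log J+B$. Hence $p_i\ge\alpha$, and this parameter is in $\Theta$.

For a $\delta$-optimal $\theta$, Pinsker's inequality gives $|p_i-w_i|\le\sqrt\delta$. This proves (a) with $\alpha_0=\alpha/2$. For (c) we may assume $u\le1$. Multiply $w_i$ by $e^u$ and renormalize the weights, obtaining $\theta'$. Then
\[
F(a_\theta,\theta')-F(\theta)=-2p_iu+2\log\big(1+w_i(e^u-1)\big)\le2u(w_i-p_i)+2u^2\le4u^2 .
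\]
The cost of cluster $i$ has fallen by $2u$ relative to the others. Each sample with $m_\theta\le u$ and second choice $i$ therefore saves at least $u$ by moving to $i$. Since $F(\theta')\ge\Phi^*$ by \eqref{eq:id}, the fraction of these samples is at most $(\delta+4u^2)/u\le5u$. Summing over $i$ proves (c).

Now consider (S). Choose $\kappa$ so that every slab of width $2\kappa$ perpendicular to the first axis has $\Pb$-mass at most $1/(8J)$. We can take $\kappa$ constant in Settings 1 and 2, and $\kappa=\sigma/(16J)$ in Setting 3. Apply Lemma \ref{lem:bern} to a partition of $\X$ into such slabs. Outside a negligible event, no ball of radius $\kappa$ contains more than $N/(2J)$ samples.

Given $J-1$ centers, at least half of the samples are thus farther than $\kappa$ from all of them. Cover $\X$ by $\lesssim1$ sets of diameter $\kappa/2$, and take the set with the most such samples. A new center at one of them saves at least $3\kappa^2/4$ for each. Hence any $J-1$ centers cost at least $\Phi^*+\Delta$, where $\Delta\gtrsim1$ is constant in Settings 1 and 2.

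Let $\Gamma$ be the diameter of $\X$, and let $\theta\in\X^J$ be $\delta$-optimal with $\delta\le\Delta/2$. Giving the samples of cluster $i$ to center $l$ raises the cost by at most $2\Gamma p_id$, where $d=|\bnu_i-\bnu_l|$. Thus $2\Gamma p_id\ge\Delta/2$, so
\[
p_i\ge\Delta/(4\Gamma^2),\qquad d\ge\Delta/(4\Gamma).
\]
This proves (a) and $\min_\Theta F=\Phi^*$.

For (c), consider the samples with label $l$, second choice $i$ and margin at most $u$. We may assume $u\le d^2/8$. Move $\bnu_i$ toward $\bnu_l$ by $s=4u/d\le d/2$. At every sample with label $l$, the cost $q_i$ falls by at least $sd-s^2\ge2u$. By \eqref{eq:id}, $F(a_\theta,\cdot)$ rises by at most $\delta+2s^2$. As before, the fraction in question is at most $(2\delta+2s^2)/u\lesssim u$. Summing over pairs proves (c).

Finally, let $\widehat\theta$ be the parameter fitted to the clusters of $a_\theta$. By (a) and the bounds on the matrices $\bS_i$, the right side of \eqref{eq:id} at $(a_\theta,\theta')$ is at least $2\|\theta'-\widehat\theta\|^2/\Lambda$, for both objectives. Taking $\theta'=\theta$ gives $2\|\theta-\widehat\theta\|^2\le\Lambda\delta$. Now (b) follows from $\|\theta'-\theta\|^2\le2\|\theta'-\widehat\theta\|^2+2\|\theta-\widehat\theta\|^2$.
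\end{IEEEproof}

\begin{lemma}\label{lem:est}
For $C_2$ large enough, outside a negligible event, every cube with $1/N\le r\le1$ that passes step 1 satisfies
\[
\Big|v(Q)-\min_{Q\cap\Theta}F\Big|\le E(r).
\]
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:rel}, such a cube has $\Pb(m_b\le r)\lesssim r$. For $\theta\in Q\cap\Theta$, \eqref{eq:psi} gives $\Pb\psi_{b,\theta}^2\lesssim r^3$. Lemma \ref{lem:bern} yields
\[
|(P_N-\Pb)\psi_{b,\theta}|\lesssim r^{3/2}N^{-1/2}.
\]
By \eqref{eq:split}, it remains to prove the same bound for $\widehat P-\Pb$. In Setting 1 the same argument applies, because the center holds at least $N/L$ independent samples.

In Settings 2 and 3, the density $\bar f$ of $\Pb$ is an average of exponentials of quadratic polynomials whose absolute values on $\X$ are $\lesssim1$. Truncating the exponential series gives a polynomial of degree $\lesssim1$ within $1/N$ of $\bar f$. We use this degree for $\widehat f$. Then $\sup|\E\widehat f-\bar f|\lesssim1/N$, and Lemma \ref{lem:bern} for each coefficient gives $\sup|\widehat f-\bar f|\lesssim N^{-1/2}$.

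The set $\{m_b\le r\}\cap\X$ has volume $\lesssim r$. In Setting 2 this holds because $\bar f$ is bounded below. In Setting 3 the set lies in $J^2$ slabs of width at most $\Lambda r$. Hence $|(\widehat P-\Pb)\psi_{b,\theta}|\lesssim r^2N^{-1/2}$.
\end{IEEEproof}

Call a cube of diameter $r$ \emph{regular} if
\[
\Pb(m_b\le u)\le10\Lambda u\ \ \text{for all }u\ge r,\qquad \Pb(a_b=i)\ge\alpha_0/4\ \ \text{for all clusters }i\text{ of }b.
\]
This property is not random. The next lemma removes mass near the boundaries of a regular cube and compensates for it far from the boundaries. Let $\bt(\bx)$ be the vector of monomials of degree at most two in Settings 1 and 2, and at most one in Setting 3. In each case, $q_i^{\theta'}-q_i^\theta$ is a linear combination of the entries of $\bt$.

\begin{lemma}\label{lem:tilt}
There is $R_0\gtrsim1$ such that, for every regular cube with $1/N\le r\le R_0$, there are functions $h_1,\ldots,h_N$ on $\X$ with the following properties.
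\begin{enumerate}
\item[(a)] On $\{m_b\le R_0\}$, every $h_n$ equals $h:=1/(r+m_b)$.
\item[(b)] $\E h_n(\bx_n)=0$ and $\E\big[h_n(\bx_n)\one\{a_b(\bx_n)=i\}\bt(\bx_n)\big]=0$ for all $n,i$.
\item[(c)] $|h_n|\lesssim1/r$ and $N^{-1}\sum_n\E|h_n(\bx_n)|\lesssim1$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Summing over dyadic ranges of the margin gives $\Pb h=O(\Lambda\log N)\lesssim1$. Since $\bt$ contains the constant $1$, the second identity in (b) implies the first.

In Settings 1 and 2, take $R_0=\alpha_0/(80\Lambda)$. The set $U_i=\{a_b=i,\ m_b>R_0\}$ has mass at least $\alpha_0/8$. The zero set of a nonzero polynomial has mass zero. By compactness of the unit sphere, there is a constant $\kappa'>0$ such that $\Pb(|\pmb v^t\bt|\le\kappa')\le\alpha_0/16$ for all unit vectors $\pmb v$. Therefore
\[
\pmb M_i:=\Pb(\one_{U_i}\bt\bt^t)\succeq(\kappa'^2\alpha_0/16)\,\bI .
\]
All three properties hold for
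\[
h_n=h-\sum_i\one_{U_i}\,\bt^t\pmb M_i^{-1}\,\Pb\big(h\one\{a_b=i\}\bt\big).
\]

In Setting 3, let $\bnu_i$ be the centers of $b$, and put $T_\rho\bx=\bx+\rho(\bnu_i-\bx)$ when $a_b(\bx)=i$. For $l\ne i$, the affine function $q_l^b-q_i^b$ is nonnegative on cell $i$ and at least $\Lambda^{-2}$ at $\bnu_i$. Thus, for $0<\rho<1$, $T_\rho$ maps each cell of $\X$ injectively into itself, and $m_b\ge\rho\Lambda^{-2}$ on the image.

Let $f_n$ be the density of $\bx_n$. The Lipschitz constant of $\log f_n$ on $\X$ is $\lesssim1$. We can therefore choose $\zeta\gtrsim1$ so that $f_n(T_\rho\bx)\ge f_n(\bx)/2$ and $(1-\rho)^D\ge1/2$ for $0\le\rho\le2\zeta$. Put $R_0=\zeta\Lambda^{-2}/2$. Let $\omega_n$ be the measure with density $hf_n$, and let $h_nf_n$ be the density of
\[
\omega_n-2(T_\zeta)_\#\omega_n+(T_{2\zeta})_\#\omega_n ,
\]
where $\#$ denotes the image measure. Property (a) follows from the margin of the images. Property (b) holds because $\bt$ is affine, so that $\bt(\bx)-2\bt(T_\zeta\bx)+\bt(T_{2\zeta}\bx)=0$. Each image measure has density at most $4f_n/r$, and $\E|h_n(\bx_n)|\le4\E h(\bx_n)$. This gives (c).
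\end{IEEEproof}

The hidden exponents so far do not depend on $C_3$. We now prove the main lemma.

\begin{lemma}\label{lem:few}
For $C_3$ large enough and $L^{C_3}/N\le r\le1$, the expected number of cubes of diameter $r$ that contain a $4E(r)$-optimal point of $\Theta$ is $\lesssim1$.
\end{lemma}

\begin{IEEEproof}
Put $\delta=4E(r)$, and call the cubes in the statement \emph{good}. For large $C_3$ we have $\delta\le r^2$ and $8L/N\le r$. We may assume $r\le\min\{R_0/2,\ \alpha_0/(8\Lambda)\}$, since otherwise the number of all cubes is $\lesssim1$.

Suppose that $Q$ contains a $\delta$-optimal $\theta$. Lemma \ref{lem:reg} gives $P_N(m_b\le u)\le2\Lambda u$ for $u\ge r$, and $P_N(a_b=i)\ge\alpha_0-\Lambda r$. Applying \eqref{eq:rel} to the cells and to dyadic values of $u$ shows that $Q$ is regular, outside a negligible event. It thus suffices to count good regular cubes.

\emph{A second data set.} Fix a regular cube $Q$, and put $\gamma=L^{-A_1}\sqrt{r/N}$ for a large exponent $A_1$. Then $\gamma|h_n|\le1/2$. Let $\bx_n'$ have density $1-\gamma h_n$ with respect to the law of $\bx_n$. Couple the two, independently over $n$, so that
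\begin{equation}\label{eq:couple}
N^{-1}\sum_n\Pr(\bx_n'\ne\bx_n)=\frac{\gamma}{2N}\sum_n\E|h_n(\bx_n)|\lesssim\gamma .
\end{equation}
Denote the two data sets by $X$ and $X'$.

The log-likelihood ratio at $X'$ is at most $Z=-\gamma\sum_nh_n(\bx_n')$. By Lemma \ref{lem:tilt},
\[
\E Z=\gamma^2\sum_n\E h_n(\bx_n)^2\lesssim\gamma^2N/r=L^{-2A_1}.
\]
The second moments of the summands total at most $2\E Z$, and each summand has absolute value $\lesssim\gamma/r\le L^{-A_1}$. We fix $A_1$ so large that Lemma \ref{lem:bern} gives $\Pr(Z>1)\le2e^{-L}$. Then, for every event $\mathcal B$,
\begin{equation}\label{eq:lr}
\Pr(X'\in\mathcal B)\le e\Pr(X\in\mathcal B)+2e^{-L}.
\end{equation}

\emph{A good cube becomes a winner.} Let $R_1=L^{A_2}r$, where $A_2$ is chosen below and $R_1\ge32\Lambda^2r$. Call $Q$ a \emph{winner} for a data set if, for that data set,
\[
\min_{Q\cap\Theta}F<F(\theta')\qquad\text{for all }\theta'\in\Theta\text{ with }R_1\le\|\theta'-b\|\le R_0 .
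\]
We show that, outside a negligible event, if $Q$ is good for $X$ then it is a winner for $X'$.

Let $\theta\in Q\cap\Theta$ be $\delta$-optimal for $X$. Let $R=\|\theta'-b\|\in[R_1,R_0]$, and write $\psi=\psi_{b,\theta'}$. The labelings $a_b$ and $a_\theta$ differ on a fraction at most $\Lambda r$ of the samples. At such a sample, the two costs differ by at most $r$ under $b$, and so by at most $2R$ under $\theta'$. Since $\|\theta'-\theta\|\ge R/2$, Lemma \ref{lem:reg}(b) and \eqref{eq:split} give
\[
F(\theta')-F(\theta)\ge\frac{R^2}{4\Lambda}-2\delta-2\Lambda rR-P_N\psi\ge\frac{R^2}{8\Lambda}-P_N\psi .
\]
Also $F(\theta')-F(\theta)\ge-\delta$. Average these two bounds, giving the first the weight $\gamma/(4R)\le1$:
\begin{equation}\label{eq:before}
F(\theta')-F(\theta)\ge\frac{\gamma R}{32\Lambda}-\frac{\gamma}{4R}P_N\psi-\delta .
\end{equation}

Let $F'$ be the objective for $X'$. For any fixed $\theta\in Q\cap\Theta$ and $\theta'$ as above, put $f=\ell_{\theta'}-\ell_\theta$ and $Y_n=f(\bx_n')-f(\bx_n)$. Then
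\[
F'(\theta')-F'(\theta)=F(\theta')-F(\theta)+N^{-1}\sum_nY_n ,
\]
and $\E Y_n=-\gamma\E[h_n(\bx_n)f(\bx_n)]$. We have
\[
f=\sum_i\one\{a_b=i\}\big(q_i^{\theta'}-q_i^\theta\big)-\psi+\psi_{b,\theta}.
\]
The sum over $i$ contributes nothing to $\E Y_n$, by Lemma \ref{lem:tilt}(b). Both regrets are supported where $h_n=h$. By \eqref{eq:psi}, $h\ge1/(2R)$ on the support of $\psi$, and $h\psi_{b,\theta}\le\one\{m_b\le r\}$. Therefore
\begin{equation}\label{eq:mean}
N^{-1}\sum_n\E Y_n\ge\frac{\gamma}{2R}\Pb\psi-10\Lambda\gamma r\ge\frac{\gamma}{4R}P_N\psi-11\Lambda\gamma r ,
\end{equation}
where the last step uses \eqref{eq:rel}.

Moreover, $|Y_n|\le2R$, and \eqref{eq:couple} gives $N^{-1}\sum_n\E Y_n^2\lesssim\gamma R^2$. Note that $N\gamma\ge L^{C_3/2-A_1}\ge1$. By Lemma \ref{lem:bern}, the average of the $Y_n$ deviates from its mean by $\lesssim\gamma R/\sqrt{N\gamma}$. This bound and \eqref{eq:mean} hold for all pairs $\theta,\theta'$ at once, so they apply to our data-dependent $\theta$. When we add \eqref{eq:before} and \eqref{eq:mean}, the terms in $P_N\psi$ cancel:
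\[
F'(\theta')-F'(\theta)\ge\frac{\gamma R}{32\Lambda}-\delta-11\Lambda\gamma r-\frac{L^{C}\gamma R}{\sqrt{N\gamma}} .
\]
Here $C$ does not depend on $A_2$ or $C_3$. Since $\delta=4L^{C_2+A_1}\gamma r$, we can choose $A_2$ so that $\delta+11\Lambda\gamma r\le\gamma R_1/(100\Lambda)$. We choose $C_3$ so that the last term is at most $\gamma R/(100\Lambda)$. The right side is then positive, so $Q$ is a winner for $X'$.

\emph{Counting winners.} By \eqref{eq:lr}, every regular cube satisfies
\begin{equation}\label{eq:win}
\Pr(Q\text{ is good for }X)\le e\Pr(Q\text{ is a winner for }X)+N^{O(1)}e^{-L}.
\end{equation}
Cover $\Theta$ by $\lesssim1$ blocks of diameter $R_0/2$. Two winners with representatives in the same block have representatives within $R_1+r$ of each other. Otherwise the minimum of $F$ on each would be strictly smaller than on the other. Since $R_1/r\lesssim1$, every data set has $\lesssim1$ winners. Summing \eqref{eq:win} over the $N^{O(1)}$ regular cubes proves the lemma.
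\end{IEEEproof}

\begin{theorem}\label{thm:comm}
In each of the three settings, for all sufficiently large $N$, the algorithm returns a labeling $a$ with $\Phi(a)=\Phi^*$ with probability at least $1-1/N$. It uses $O(\log N)$ rounds, and each host exchanges at most $L^C$ numbers with the center in expectation, where $C=C(J,D)$. The threshold for $N$ depends on $J,D$, and in Settings 1 and 2 also on $\tau$ and the density.
\end{theorem}

\begin{IEEEproof}
Exclude the negligible events of Lemmas \ref{lem:reg} and \ref{lem:est}, and let $\theta^*\in\Theta$ minimize $F$. Suppose that a current cube $Q^*$ contains $\theta^*$. It passes step 1, because $P_N(m_b\le r)\le P_N(m_{\theta^*}\le2r)\le2\Lambda r$. Lemma \ref{lem:est} gives $v(Q^*)\le\Phi^*+E(r)$, while $v(Q)\ge\Phi^*-E(r)$ for every remaining cube. So $Q^*$ is kept, and by induction some final cube contains $\theta^*$. For that cube, $a_{\theta^*}$ agrees with $a_b$ wherever $m_b>r$. The optimal labeling $a_{\theta^*}$ is therefore among the candidates.

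Every kept cube has $\min_{Q\cap\Theta}F\le v(Q^*)+3E(r)\le\Phi^*+4E(r)$. By Lemma \ref{lem:few}, the expected number of kept cubes in each round is $\lesssim1$. The excluded events add at most $N^{O(1)}e^{-L}$ to this expectation. Each cube has $O(1)$ children and costs $\lesssim1$ numbers per host.
\end{IEEEproof}

\section{Linear Running Time}\label{sec:time}

In Setting 1, the center can compute $v(Q)$ in polynomial time by searching a net. In this section, we show that in Settings 2 and 3 it needs only time $\lesssim1$. The difficulty is that $\widehat P\psi_{b,\theta}$ is not analytic in $\theta$, and for (G) it need not be piecewise algebraic.

We use the following facts from \cite{bpr}. In a fixed number of real variables, quantifier elimination and the enumeration of the realized sign conditions of a family of polynomials take time polynomial in the number and the degrees of the polynomials. Call a function \emph{simple} if its graph is defined by a first-order formula of bounded length with polynomials of bounded degree and arbitrary real coefficients. Bounded means bounded in terms of $J,D$.

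Fix a cube with representative $b$, and put $\epsilon=e^{-L}$. For the next two lemmas, rescale $\X$ to $[0,1]^D$. Let $c$ be the coefficient vector of $j$ quadratic cost functions, and let $\psi_c$ be their regret with respect to $a_b$. Define
\[
I(c)=\int\min\{\psi_c,1\}\,\widehat f\,d\bx .
\]
If $c(\theta)$ is the coefficient vector of $\theta\in Q\cap\Theta$, then $I(c(\theta))=\widehat P\psi_{b,\theta}$.

\begin{lemma}\label{lem:quad}
In time $\lesssim1$ one can construct a sum of $\lesssim1$ terms $\phi_0(c)\widehat f(\phi_1(c),\ldots,\phi_D(c))$, with simple functions $\phi_i$ taking values in $[0,1]$, that differs from $I(c)$ by $\lesssim\epsilon$ for all $c$.
\end{lemma}

\begin{IEEEproof}
The integrand is one term of this form, in the variables $(\bx,c)$. We integrate out one variable $z\in[0,1]$ at a time, term by term. Let $y$ denote the other variables.

For fixed $y$, each $\phi_i$ satisfies an equation $W_i(z,\phi_i)=0$, where $W_i(z,u)$ is a nonzero square-free polynomial of bounded degree. Since $\phi_i\in[0,1]$, we may assume that $W_i$ is not divisible by $u-2$ or $u-3$. Its coefficients can be chosen as simple functions of $y$. Take as breakpoints $0$, $1$, the discontinuities of the $\phi_i$, and the real parts in $[0,1]$ of the complex zeros of the following polynomials in $z$: the leading coefficient and the discriminant of $W_i$ in $u$, and $W_i(z,2)W_i(z,3)$. The breakpoints are boundedly many simple functions of $y$.

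If $z$ has distance $\rho$ from the breakpoints, each $\phi_i$ extends holomorphically to the disc of radius $\rho$ about $z$ and omits the values $2$ and $3$ there. By Schottky's theorem \cite{conway}, such a function is bounded on the disc of radius $\rho/2$ by an absolute constant, because its value at the center is in $[0,1]$. As $\widehat f$ has degree and supremum $\lesssim1$, the whole term is at most $\exp(L^{O(1)})$ on that disc.

In each interval between breakpoints, drop the two end pieces of relative length $\epsilon$. Cut the rest, in fixed proportions, into $O(L)$ pieces, each no longer than a quarter of its distance from the ends. On each piece, Taylor expansion shows that the Gauss rule with $n$ nodes has error at most $4^{-n}\exp(L^{O(1)})$. This is at most $\epsilon$ for some $n\lesssim1$. The nodes and weights lie in $[0,1]$ and are affine in the breakpoints. Substituting a node and absorbing its weight into $\phi_0$ gives a term of the same form. After $D$ such steps we obtain the required sum.
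\end{IEEEproof}

\begin{lemma}\label{lem:rat}
For a simple function $\phi$ with values in $[0,1]$, one can list in time $\lesssim1$ a family of $\lesssim1$ rational functions of degree $\lesssim1$ such that, at every $c$, one of them is defined and within $O(\epsilon)$ of $\phi(c)$.
\end{lemma}

\begin{IEEEproof}
At each $c$, the value $\phi(c)$ is a root of a nonzero polynomial $W(\cdot\,;c)$ from a quantifier-free description of the graph. It suffices to approximate all roots of $W$ in $[0,1]$. We use induction on the degree of $W$, and we include $0$ and $1$ in the list.

Let $u$ be a root. Let $z$ be the nearest point among $0$, $1$ and the roots in $[0,1]$ of $W'$ and $W''$, ignoring $W''$ if it is zero. By induction, some listed $\widetilde z$ is within $O(\epsilon)$ of $z$. Put $\rho=|u-z|$. We may assume that $\rho$ exceeds a large constant times $\epsilon$, since otherwise $\widetilde z$ serves.

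On $(u-\rho,u+\rho)$, the polynomial $W'$ is monotone and has no zero. Hence $|W'|\le|W'(u)|$ on one half of this interval. By equivalence of norms on polynomials of bounded degree, $|W''|=O(|W'(u)|/\rho)$ on the whole interval. So Newton's method converges quadratically from any point within $\lambda\rho$ of $u$, for a constant $\lambda\in(0,1)$. One of the points $\widetilde z\pm(1-\lambda/2)^k$ with $0\le k\le O(L)$ is such a point. After $O(\log L)$ Newton steps the error is at most $\epsilon$. Each step multiplies the degree by $O(1)$, so we may add all these iterates to the list.
\end{IEEEproof}

\begin{theorem}\label{thm:time}
In Settings 2 and 3, for all sufficiently large $N$, a single computer finds an exactly optimal labeling with probability at least $1-1/N$, in expected time
\[
O(N)+N^{1-1/(2D)}L^{C},
\]
where $C$ and the implied constant depend only on $J,D$. Alternatively, it does so in $O(\log N)$ passes over the data with expected memory at most $L^C$.
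\end{theorem}

\begin{IEEEproof}
In the sum of Lemma \ref{lem:quad}, replace each $\phi_i$ by the first member of its list from Lemma \ref{lem:rat} that meets the error bound. By the Markov brothers' inequality for $\widehat f$, the sum changes by $\lesssim\epsilon$. After quantifier elimination, the choices are determined by the signs of $\lesssim1$ polynomials in $c$ of degree $\lesssim1$. There are $\lesssim1$ sign conditions, and on each the sum is a rational function of degree $\lesssim1$.

The vector $c(\theta)$ is rational apart from logarithms of quantities in a fixed compact subset of $(0,\infty)$. Replace these by Taylor polynomials of degree $\lesssim1$ and error at most $\epsilon$. Both $I$ and $F(a_b,\cdot)$ are Lipschitz in $c$ with constant $\lesssim1$. We obtain a piecewise rational function of $\theta$, with description size $\lesssim1$, within $N^{-3}$ of the function in step 2. The set $Q\cap\Theta$ is semialgebraic of bounded complexity. Bisection and quantifier elimination now give $v(Q)$ in time $\lesssim1$. Using one pass per round, Theorem \ref{thm:comm} and its proof give the second statement.

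For the first statement, distribute the samples into grid buckets of side $s=N^{-1/(2D)}$, and store the moments of each bucket up to order $2D$. There are $\lesssim\sqrt N$ buckets, and apart from their initialization this takes time $O(N)$. Since $\bar f\lesssim1$, outside a negligible event each bucket holds $\lesssim\sqrt N$ samples. Taylor expansion in each bucket gives the coefficients of $\widehat f$ with error $\lesssim s^{2D}=1/N$, which does not affect Lemma \ref{lem:est}.

For a given cube, the label of a point and the event $m_b\le r$ are determined by the signs of $O(J^2)$ polynomials of degree at most two. A nonzero such polynomial vanishes in $\lesssim s^{-(D-1)}$ buckets, because the $O(s)$-neighborhood of its zero set has volume $\lesssim s$ near $\X$ \cite{wongkew}. We examine the samples of these buckets individually and use the stored moments for the others. Each cube thus costs time $\lesssim N^{1-1/(2D)}$, and the expected number of cubes is $\lesssim1$. Writing the final labels takes time $O(N)$.
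\end{IEEEproof}

\section{Worst-Case Data}\label{sec:worst}

In this section, we show that the randomness of the data cannot be dropped, and that a power of $1/\sigma$ is unavoidable in Setting 3.

\begin{theorem}
Let $D=1$ and $J=K=2$. Any randomized protocol that, for all samples in $[0,1]$, gives each host its labels in an optimal solution of (S) with probability at least $2/3$ must communicate $\Omega(N)$ bits. This remains true for samples with $O(\log N)$ bits each, and in Setting 3 with $\sigma=N^{-5}$.
\end{theorem}

\begin{IEEEproof}
Let $\mathcal I$ be the set of multiples of four in $[N/4+1,3N/4-1]$. The hosts hold sets $\mathcal A,\mathcal B\subseteq\mathcal I$. Deciding whether the sets intersect, with any constant error below $1/2$, requires $\Omega(N)$ bits \cite{ks}.

Put $s_n=\sqrt{n(N-n)}$ and $\eta=1/(8N)$, and define
\[
S_n=s_n+\eta\,\one\{\operatorname{dist}(n,\mathcal A)\le1\}+\eta\,\one\{n\in\mathcal B\},\qquad x_n=S_{n-1}-S_n .
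\]
The samples with $n\equiv2,3\pmod4$ depend only on $\mathcal A$ and go to the first host. The others depend only on $\mathcal B$ and go to the second. The second differences of $s_n$ are at most $-2/N$, so $x_{n+1}-x_n\ge1/N$. Also $\sum_nx_n=0$.

An optimal labeling splits the ordered samples after some index $n$. Such a split has value
\[
N^{-1}\sum_lx_l^2-(S_n/s_n)^2 .
\]
If $n\in\mathcal A\cap\mathcal B$, then $S_n/s_n\ge1+4\eta/N$. Otherwise $S_n/s_n\le1+4\eta/(\sqrt3N)$. Thus the optimal split is at a common element whenever one exists. From their labels, the hosts find $n$ and test it with $O(\log N)$ more bits.

Since $|x_n|\le\sqrt N+1$, an affine map places the samples in $[0,1]$. The gap between the two kinds of splits is then $\Omega(N^{-3})$. Moving each sample by at most $N^{-4}$ preserves the order and this gap. This covers rounding, and with probability $1-o(1)$ it covers noise with $\sigma=N^{-5}$.
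\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

We have shown that the exact global optimum sought in \cite{ma} can be computed with polylogarithmic communication for samples from any density on a bounded set, and in linear time for Gaussian mixtures restricted to a box. Exact $k$-means takes linear time on smoothed data. Both results rest on a bound for the number of nearly optimal parameter cubes at every scale.

The results are asymptotic in $N$. The powers of $\log N$ depend on $J$ and $D$ and are large, and we make no claim of practical speed. The algorithm is correct with high probability but gives no certificate. It remains open to treat the classification gain for unbounded or smoothed data, where very small clusters may be optimal.

\end{document}
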